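# Comparing the search directions of proximal-like contraction methods: prescribed rate profiles and a sharp logarithmic gap

Claude

*Autonomous unpublished manuscript*

**Abstract** The general contraction methods of He, Liao and Wang move along a convex combination $(1-t)d_1+td_2$ of two geminate directions. A lower bound for the progress of one step is nondecreasing in $t$, and $t=1$ is therefore recommended. We ask how the speed of the whole iteration can depend on $t$ on a given problem, for the directions designed for nonlinear monotone variational inequalities. For the unit step, or the computed step with a fixed relaxation factor, every positive continuous function of $t$ is the worst-case asymptotic rate on some strongly monotone Lipschitz problem, up to a common factor and an arbitrarily small relative error. On monotone linear complementarity problems of size $6n$, either Tseng's method or the method along $d_2$ can need $\Omega(n\ln(1/\epsilon))$ iterations while the other needs $O(n+\ln(1/\epsilon))$. Both constructions use a constant proximal parameter, which in the first is small relative to the reciprocal of the Lipschitz constant. Finally, for proximal parameters in a fixed compact subinterval of $(0,\infty)$, no larger gap occurs. In the worst case over a ball of starting points, any of these methods reaches distance $\epsilon$ from the solution set within $O(\ln(1/\epsilon))$ times the iterations that any other needs to reach $\epsilon/2$.

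**Keywords** Variational inequality · Contraction methods · Geminate directions · Convergence rate

## 1 Introduction

Given a closed convex set $\Omega\subset R^N$ and a continuous monotone mapping $F$, we consider the problem of finding $u^*\in\Omega$ with

$$\langle F(u^*),u-u^*\rangle\ge 0,\quad \forall u\in\Omega. \tag{1.1}$$

Its solution set $\Omega^*$ is assumed nonempty. Fix $\nu\in(0,1)$ and $\gamma\in(0,2)$. For nonlinear problems, an iteration of He, Liao and Wang [6] starts from $u^k\in\Omega$ and finds $\beta_k>0$ and a predictor with

$$\tilde u^k=P_\Omega[u^k-\beta_kF(u^k)],\qquad \beta_k\|F(u^k)-F(\tilde u^k)\|\le\nu\|e^k\|,\qquad e^k=u^k-\tilde u^k. \tag{1.2}$$

The geminate directions are

$$d_1=e^k-\beta_k(F(u^k)-F(\tilde u^k)),\qquad d_2=\beta_kF(\tilde u^k),$$

and the new iterate is

$$u^{k+1}=P_\Omega[u^k-\alpha_kd(t)],\qquad d(t)=(1-t)d_1+td_2,\quad t\in[0,1]. \tag{1.3}$$

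There are two step rules:

$$\alpha_k=1\ \ \text{(primary)},\qquad \alpha_k=\gamma\alpha_k^*,\quad \alpha_k^*=\frac{\langle e^k,d_1\rangle}{\|d_1\|^2}\ \ \text{(general)}. \tag{1.4}$$

If $e^k=0$, then $u^k$ is a solution and we put $\alpha_k^*=1$. The primary method is Tseng's method [12] for $t=0$ and Korpelevich's extragradient method [8] for $t=1$.

Theorems 3.1 and 3.3 of [6] bound $\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2$ from below by a nondecreasing function of $t$. This extends the comparison in [7], and the experiments in [6] also favor $t=1$. However, the bound compares single steps taken from a common point, and after one step the methods are at different points. This suggests a question: *on one fixed problem, how can the speed of the whole iteration depend on $t$?*

Later work gives bounds over classes of problems. Cai, Gu and He [3] proved an $O(1/k)$ ergodic rate for both directions. Last-iterate rates for the extragradient method appear in [4, 13]; see also the survey [10]. Azizian et al. [1] obtained similar linear rates for the extragradient and proximal point methods without constraints, where $d_1=d_2$. We know of no result that determines how far the directions can differ on one problem over many steps.

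Our answer has three parts.

- The asymptotic rate can follow any positive continuous profile in $t$, up to scale and a small relative error (Theorem 2.1). The problems are strongly monotone with a small Lipschitz constant, and $\beta_k\equiv1$.
- On monotone linear complementarity problems, with $\beta_k\equiv1$, Tseng's method can be faster or slower than the methods along $d_2$ by a factor proportional to the dimension (Theorem 3.1).
- If $\beta_k$ is bounded above and away from zero, worst-case iteration counts differ by at most a factor $O(\ln(1/\epsilon))$, up to halving the tolerance (Theorem 4.1). The examples of Theorem 3.1 attain this order.

The first statement is in the spirit of the theorem of Greenbaum, Pták and Strakoš on GMRES [5]. Both constructions use the well-known sensitivity of the spectra of triangular Toeplitz matrices [11]. The main task is to make the search direction itself produce the perturbation while keeping $F$ monotone.

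We need one standard tool, essentially contained in [3, 6].

**Lemma 1.1** *Let $c=\gamma(2-\gamma)(1-\nu)/2$. Under either step rule,*

$$|\alpha_k^*-1|\le\frac{\nu}{1-\nu},\qquad \frac\gamma2\le\alpha_k\le\frac2{1-\nu},$$

*and for all $w\in\Omega$,*

$$\|u^{k+1}-w\|^2\le\|u^k-w\|^2-2\alpha_k\beta_k\langle F(\tilde u^k),\tilde u^k-w\rangle-c\|e^k\|^2. \tag{1.5}$$

*Proof* Here and below we drop $k$ and write $u^+$ for $u^{k+1}$. Put $\varphi=\langle e,d_1\rangle$. From $\|e-d_1\|\le\nu\|e\|$ we get

$$\|d_1\|\ge(1-\nu)\|e\|,\qquad \varphi\ge(1-\nu)\|e\|^2,\qquad 2\varphi-\|d_1\|^2\ge(1-\nu^2)\|e\|^2.$$

These give $\alpha^*\ge1/2$, the stated bounds on the steps, and $2\alpha\varphi-\alpha^2\|d_1\|^2\ge c\|e\|^2$.

The vector $d_1-d_2=u-\beta F(u)-\tilde u$ is an outer normal to $\Omega$ at $\tilde u$. Hence

$$\langle d(t),u^+-\tilde u\rangle\ge\varphi-\langle d_1,u-u^+\rangle,\qquad \langle d(t),\tilde u-w\rangle\ge\langle d_2,\tilde u-w\rangle.$$

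Insert their sum into the projection inequality

$$\|u^+-w\|^2\le\|u-w\|^2-\|u-u^+\|^2-2\alpha\langle d(t),u^+-w\rangle$$

and use $2\alpha\langle d_1,u-u^+\rangle-\|u-u^+\|^2\le\alpha^2\|d_1\|^2$. □

In particular, $\|u^k-u^*\|$ is nonincreasing for each $u^*\in\Omega^*$.

Sections 2, 3 and 4 prove the three results in turn, each with its own auxiliary notation. Section 5 discusses their scope.

## 2 Prescribing the rate as a function of $t$

For a problem with a unique solution $u^*$, a fixed step rule and $\beta_k\equiv1$, define the worst-case asymptotic rate of the direction $d(t)$ by

$$\rho(t)=\inf_{u^0\in\Omega}\ \liminf_{k\to\infty}\Big(-\frac1k\ln\|u^k-u^*\|\Big).$$

A larger value means faster convergence.

**Theorem 2.1** *Fix $\nu$, $\gamma$ and one of the rules (1.4), and let $\beta_k\equiv1$. Let $r:[0,1]\to(0,\infty)$ be continuous and let $\delta>0$. There are a product $\Omega$ of a Euclidean space and a ball, a strongly monotone mapping $F$ with Lipschitz constant at most $\nu$, and a number $\kappa>0$ such that*

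$$(1-\delta)\kappa\,r(t)\le\rho(t)\le(1+\delta)\kappa\,r(t),\quad\forall t\in[0,1].$$

Thus $d_1$ can beat $d_2$ by any factor under the recommended rule $\alpha_k=1.8\,\alpha_k^*$. Likewise, any interior combination can beat both geminate directions by any factor, or lose to both.

The problem consists of a slow chain of variables and some faster variables that follow it. The curvature of the ball makes the lag of the fast variables depend on $t$. The mapping reads this lag and closes the chain with a very weak link, whose strength determines the rate.

### 2.1 The test problem

For the primary rule, put $\gamma=1$. By approximation and scaling, we may assume that $r$ is Lipschitz and $0<r_0\le r(t)\le1/2$. Let

$$b(t)=\frac{\gamma t}{1+t},\qquad\theta=1-\frac{r_0}2.$$

The function $1-b$ is bi-Lipschitz from $[0,1]$ onto $[1-\gamma/2,1]$. So there is a Lipschitz function $g:[0,\infty)\to[0,1-r_0]$ that vanishes near $0$ and on $[2,\infty)$ and satisfies

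$$g(1-b(t))=1-r(t).$$

We first choose a small $\eta>0$, set $\mu=\eta^3$, and then choose a large $n$. In this section, the constants in $O(\cdot)$ depend only on $\gamma$, $r$ and $g$.

For $x\in R^n$, let $Sx=(0,x_1,\dots,x_{n-1})$ and $Ex=(x_n,0,\dots,0)$. Put $B=\mu(I-\theta S)$ and define $M=\frac12(I-\sqrt{I-4B})=B+O(\mu^2)$ by the power series. For small $\eta$,

$$M-M^2=B,\qquad\|M\|\le3\mu,\qquad\langle Mx,x\rangle\ge\tfrac14\mu r_0\|x\|^2. \tag{2.1}$$

The variable is $u=(x,y)$ with $y=(m,z,h)$, where $x,m,z\in R^n$ and $h\in R$. Let

$$\Omega=\{u:\ \|z\|^2+(h-1)^2\le1\}.$$

Define

$$R(u)=\frac{m-z}\mu-\frac{Mx}\eta,\qquad\sigma(u)=\frac{\|R(u)\|}{\|Mx\|},\qquad\Psi(u)=\mu\,\theta^{1-n}g(\sigma(u))^nM^{-1}Ex,$$

with $\Psi(u)=0$ when $x=0$. The mapping is

$$F(u)=\big(Mx+\Psi(u),\ \ \eta(m-z),\ \ \eta z-(1+\eta)\mu x,\ \ 1+\eta h\big). \tag{2.2}$$

**Lemma 2.1** *If $\eta$ is small and then $n$ is large, $F$ is strongly monotone and $3\eta$-Lipschitz, $u^*=0$, and $\|\Psi(u)\|\le\mu\|Mx\|$. Every sequence (1.3) tends to $0$, has $\alpha_k=\gamma+O(\eta)$, and satisfies*

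$$\|u^{k+1}\|^2\le\Big(1-\frac{\gamma\eta}8\Big)\|u^k\|^2+\frac{\gamma\eta}8\|x^k\|^2. \tag{2.3}$$

*Proof* Write $C_\eta$ for constants independent of $n$. The mapping $\Psi$ is continuous and vanishes where $x=0$ or $\sigma\ge2$. Where $\sigma<3$, the local Lipschitz constant of $\sigma$ is at most $C_\eta/\|x\|$, by (2.1). Hence $\Psi$ is Lipschitz with constant at most

$$C_\eta\, n\big((1-r_0)/\theta\big)^{n-1}.$$

This tends to zero, so we can fix $n$ for which it is at most $\mu^3$. Then $\|\Psi(u)\|\le\mu^3\|x\|\le\mu\|Mx\|$, and $F$ is $3\eta$-Lipschitz.

For the differences between any two points,

$$\begin{aligned}\langle\Delta F,\Delta u\rangle&\ge\tfrac14\mu r_0\|\Delta x\|^2+\tfrac12\eta\|\Delta y\|^2-2\mu\|\Delta x\|\|\Delta y\|-\mu^3\|\Delta u\|^2\\&\ge\tfrac18\mu r_0\|\Delta x\|^2+\tfrac14\eta\|\Delta y\|^2.\end{aligned}$$

Since $\langle F(0),u\rangle=h\ge0$ on $\Omega$, the solution is $0$.

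Apply Lemma 1.1 with $3\eta$ in place of $\nu$ and with $w=0$. It gives $\alpha_k=\gamma+O(\eta)$. It also shows that $\tilde u^k$ and $e^k$ are square summable, so $u^k\to0$. Finally, it gives

$$\|u\|^2-\|u^+\|^2\ge\tfrac14\gamma\eta(\|\tilde y\|^2+\|e\|^2)\ge\tfrac18\gamma\eta\|y\|^2,$$

which is (2.3). □

### 2.2 Reading $t$ from the iterates

**Lemma 2.2** *Let $t\in[0,1]$. If $x^0\ne0$, then for all large $k$,*

$$\sigma(u^k)=1-b(t)+O(\eta),\qquad\sigma(\tilde u^k)=O(\eta). \tag{2.4}$$

*There is also a starting point, with all entries of $x^0$ positive, for which (2.4) holds for every $k\ge0$.*

*Proof* Write $b=b(t)$ and introduce

$$p=Mx,\qquad\zeta=\frac z\mu-x,\qquad s=\frac m\mu-x-\frac p\eta,$$

so that $R=s-\zeta$. A tilde or a plus sign denotes the value at $\tilde u$ or $u^+$. The variable $x$ is unconstrained, so

$$x-\tilde x=p+\Psi(u),\qquad x-x^+=\alpha(\tilde p+\Psi(\tilde u)).$$

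Consequently, both $\tilde p$ and $p^+$ equal $p+O(\eta^3)\|p\|$. In particular, they never vanish.

*The variable $z$.* The projection of $(z',h')$ onto the ball has $z$-component

$$z'/\max\{1,\|(z',h'-1)\|\}.$$

As $u\to0$, the denominator for the predictor tends to $2$. Thus $d_1-d_2$ has $z$-component $(1+o(1))\tilde z$ and $h$-component $-1+o(1)$. It follows that $d(t)=d_2+(1-t)(d_1-d_2)$ has $h$-component $t+o(1)$, and the denominator in (1.3) is $1+\alpha t+o(1)$. Up to errors $o(1)(\|x\|+\|z\|)$, we obtain

$$2\tilde z=(1-\eta)z+(1+\eta)\mu x,$$

$$(1+\alpha t)z^+=z-\alpha\big[(1+\eta-t)\tilde z-(1+\eta)\mu\tilde x\big].$$

Substitute $z=\mu(x+\zeta)$. In a sufficiently small ball about $0$, the following hold with errors at most $\eta(\|\zeta\|+\|p\|)$:

$$\tilde\zeta=\tfrac12(1-\eta)\zeta+(x-\tilde x),$$

$$(1+\alpha t)\zeta^+=\zeta-\alpha(1+\eta-t)\tilde\zeta+(x-x^+)+\alpha t(\tilde x-x^+).$$

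Every sequence enters this ball and stays in it. There, with errors $O(\eta)(\|\zeta\|+\|p\|)$,

$$\tilde\zeta=\tfrac12\zeta+p,\qquad\zeta^+=\chi\zeta+\frac{\gamma^2t}{1+\gamma t}\,p,\qquad\text{where }\ \chi=\frac{1-\gamma(1-t)/2}{1+\gamma t}.$$

We have $0<\chi\le1-\gamma/4$ and $2b(1-\chi)=\gamma^2t/(1+\gamma t)$. Therefore $X=\|\zeta-2bp\|/\|p\|$ satisfies

$$X^+\le(1-\gamma/8)X+O(\eta). \tag{2.5}$$

For all large $k$, this yields

$$\zeta=2bp+O(\eta)\|p\|,\qquad\tilde\zeta=(1+b)p+O(\eta)\|p\|. \tag{2.6}$$

*The variable $m$.* This variable is unconstrained, and its component of $F$ is $\mu(\eta R+p)$. Hence

$$\tilde s=s-\eta R+\Psi(u)+\frac{p-\tilde p}\eta=s-\eta R+O(\eta^2)\|p\|,$$

$$s^+=s-\alpha\eta\tilde R+\alpha\Psi(\tilde u)+\frac{p-p^+}\eta=s-\alpha\eta\tilde R+O(\eta^2)\|p\|.$$

Put $Y=s-(1+b)p$. Once (2.6) holds, we have

$$R=Y+(1-b)p+O(\eta)\|p\|,\qquad\tilde R=(1-\eta)Y+O(\eta)\|p\|. \tag{2.7}$$

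So $Y^+=(1-\alpha\eta(1-\eta))Y+O(\eta^2)\|p\|$, and

$$\frac{\|Y^+\|}{\|p^+\|}\le\Big(1-\frac{\gamma\eta}2\Big)\frac{\|Y\|}{\|p\|}+O(\eta^2). \tag{2.8}$$

Eventually $\|Y\|=O(\eta)\|p\|$, and then (2.7) gives (2.4).

For the last assertion, take a small positive $x^0$. Choose $z^0$ and $m^0$ so that $X=0$ and $Y=0$, and take the smallest feasible $h^0$. If $x^0$ is small enough, $u^0$ lies in the ball used above. Then (2.5) and (2.8) give the required bounds from $k=0$ on. □

### 2.3 Proof of Theorem 2.1

Whenever (2.4) holds, $\Psi(\tilde u^k)=0$ and $g_k:=g(\sigma(u^k))$ lies between two fixed positive numbers $g_\pm=1-r(t)\pm O(\eta)$. Then $x^+=x-\alpha M(x-Mx-\Psi(u))$, which by (2.1) means

$$x^{k+1}=\big[(1-\alpha_k\mu)I+\alpha_k\mu\,T(g_k)\big]x^k,\qquad T(a)=\theta S+\theta^{1-n}a^nE. \tag{2.9}$$

The matrix in brackets has nonnegative entries, which are nondecreasing in $g_k$. For $a>0$, the positive vector $v(a)$ with entries $(\theta/a)^j$ satisfies $T(a)v(a)=av(a)$.

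If (2.9) holds from $k_0$ on, induction gives the entrywise bound

$$|x^k|\le C_+\prod_{j=k_0}^{k-1}\big(1-\alpha_j\mu(1-g_+)\big)\,v(g_+)$$

for some $C_+$. For the special starting point of Lemma 2.2, it also gives

$$x^k\ge C_-\prod_{j=0}^{k-1}\big(1-\alpha_j\mu(1-g_-)\big)\,v(g_-)$$

for some $C_->0$. Every factor in these products has logarithm $-\gamma\mu r(t)(1+O(\eta))$.

If $x^0=0$, then $x^k=0$ for all $k$. In either case, since $\mu=\eta^3$ is much smaller than $\eta$, inequality (2.3) transfers the upper exponential bound from $x^k$ to $u^k$. The lower bound transfers because $\|u^k\|\ge\|x^k\|$. Hence

$$\rho(t)=\gamma\mu\,r(t)(1+O(\eta))$$

uniformly in $t$. Taking $\eta$ small proves the theorem. □

## 3 The geminate directions on linear complementarity problems

The mapping (2.2) is nonlinear, and the scale $\kappa$ depends on the profile. We now separate the two directions on affine problems, with constants that do not depend on the size of the gap.

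Let $\beta_k\equiv1$. Denote by D1 the primary method with $t=0$, and by D2 the method with $t=1$ under either step rule. In [6], the former is called NLD1-P and the latter NLD2-P or NLD2-G.

**Theorem 3.1** *There is a constant $C=C(\nu,\gamma)$ with the following property. Let $n\ge C$, and designate either of D1 and D2 as fast and the other as slow. Then there is a monotone linear complementarity problem in $R^{6n}$, with matrix of norm at most $\nu$ and a unique, strictly complementary solution $u^*$, such that:*

(i) *from every feasible $u^0$ with $\|u^0-u^*\|\le1$, the fast method satisfies $\|u^k-u^*\|\le\exp(Cn-k/C)$ for all $k$;*

(ii) *from some such $u^0$, the slow method satisfies $\|u^k-u^*\|\ge\frac12\exp(-Ck/n)$ for all $k$.*

The method D2 stays on the optimal face. The method D1 keeps leaving it, and these excursions change its effective iteration matrix. We first show that this change can be prescribed.

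### 3.1 Prescribing both iteration matrices

Put $b=\nu/8$ and $l=(1-b)/(1-b+b^2)\in(0,1)$. We write $\mathbf 1$ for the vector of ones.

**Lemma 3.1** *Let $\eta>0$ be sufficiently small, depending only on $\nu$. Suppose that the real $2n\times2n$ matrices $W_1,W_2$ satisfy*

$$\langle W_jx,x\rangle\ge\|x\|^2/\eta\quad(j=1,2;\ x\in R^{2n}),\qquad\|W_1-W_2-lI\|\le\eta.$$

*Put $G=W_1^{-1}$ and $M=W_2^{-1}$. There is a monotone affine problem in $u=(x,y,y')\in R^{6n}$, on a translate of the nonnegative orthant, with matrix of norm at most $\nu$ and unique, strictly complementary solution $0$. From feasible starting points with $\|u^0\|\le1$, the methods act as follows.*

(a) *D2 has $y^k=y'^k=0$ for $k\ge1$. Whenever $y=y'=0$, it gives $x^+=[I-\alpha(M-M^2)]x$.*

(b) *There is a matrix $K$ with $\|K\|\le1$ such that, with $z=y-y'$ and $\zeta=z-Kx$, D1 gives*

$$x^+=(I-G)x-bM\zeta,\qquad\|\zeta^+\|\le\tfrac12\|\zeta\|,\qquad\|(y^+,y'^+)\|=\|z^+\|.$$

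*Proof* The matrices $G$ and $M$ are monotone and have norm at most $\eta$. Define

$$L=W_1-W_2,\qquad Z=I+ML-L,\qquad D=[Z(I-G)-b^2L]Z^{-1},\qquad K=b^{-1}ZG.$$

With constants depending only on $b$, we have $Z=(1-l)I+O(\eta)$ and

$$D=\Big(1-\frac{b^2l}{1-l}\Big)I+O(\eta)=bI+O(\eta).$$

For small $\eta$, therefore, $D$ is monotone and

$$\|D\|\le2b,\qquad\|M\|\le2b,\qquad\|K\|\le1,\qquad\|D-b^2I+bKM\|\le\tfrac12.$$

Let $Q=3+2/\gamma$ and $\Omega=\{x\ge-Q\mathbf 1,\ y\ge0,\ y'\ge0\}$. Define

$$F(u)=\big(Mx-bz,\ \ Q\mathbf 1+bx+Dz,\ \ Q\mathbf 1-bx-Dz\big),\qquad z=y-y'.$$

The linear part of $F$ has quadratic form $\langle Mx,x\rangle+\langle Dz,z\rangle\ge0$ and norm at most $6b<\nu$. The point $0$ is a strictly complementary solution.

If $\|u\|\le1$, then $\|u-F(u)+F(0)\|\le2<Q$. Hence

$$\tilde u=(x-p,0,0),\qquad p=Mx-bz,\qquad\|\tilde u\|\le2.$$

Thus $0$ is the only solution in the unit ball, and by convexity of $\Omega^*$ it is the only solution. All iterates stay in the unit ball, so the bound on $x$ is never active.

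For D2, each $y$- or $y'$-entry of $\alpha F(\tilde u)$ is at least $\gamma(Q-2)/2>1$. This gives (a).

For D1 we have $u^+=P_\Omega[\tilde u+F(u)-F(\tilde u)]$. So $y^+$ and $y'^+$ are the positive and negative parts of $bp+Dz$, and

$$x^+=x-M(x-p),\qquad z^+=bp+Dz.$$

This is a linear recursion in $(x,z)$, which we evaluate on two complementary subspaces.

Suppose that $\zeta=0$, and write $x=W_1v$. Then $bz=Zv$, $p=Lv$ and $x-p=W_2v$. Therefore $x^+=(I-G)x$ and

$$bz^+=(b^2L+DZ)v=Z(I-G)v=bKx^+,$$

that is, $\zeta^+=0$.

Suppose instead that $x=0$. Then $p=-b\zeta$, $x^+=-bM\zeta$ and $\zeta^+=(D-b^2I+bKM)\zeta$. Adding the two cases proves (b). □

### 3.2 Proof of Theorem 3.1

Fix $\eta\le(1-\nu)/2$ small enough for Lemma 3.1, and let $n\ge2/\eta$. We identify $\mathbb C^n$ with $R^{2n}$. With the shift $S$ of Sect. 2, put

$$V=(I-S)^{-1}-\tfrac12I=\tfrac12I+S+S^2+\cdots.$$

This matrix is monotone, because $V+V^*=\mathbf 1\mathbf 1^T$.

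*Moving an eigenvalue.* Define $\omega>0$ and $\xi\in\mathbb C$ by

$$\omega^2+\tfrac14=\frac{\eta n}6,\qquad\frac1{1-\xi}=\tfrac12+i\omega.$$

Then $|\xi|=1$ and

$$(V-i\omega I)^{-1}=(1-\xi)^2(S-\xi I)^{-1}-(1-\xi)I.$$

A diagonal unitary similarity shows that $\|(S-\xi I)^{-1}\|=\|(I-S)^{-1}\|$. Testing on $\mathbf 1$ shows that this norm is at least $n/2$. Thus $\|(V-i\omega I)^{-1}\|\ge3/\eta-2\ge1/\eta$.

Choose a unit vector $f$ with $\|(V-i\omega I)f\|\le\eta$, and set $\Delta=-(V-i\omega I)ff^*$. Then

$$\|\Delta\|\le\eta,\qquad(V+\Delta)f=i\omega f.$$

With $a_0=2/\eta$, both rows of Table 1 satisfy the hypotheses of Lemma 3.1.

**Table 1** The matrices of the two problems

| Fast method | $W_1$ | $W_2$ |
|---|---|---|
| D1 | $(a_0+l)I+V$ | $a_0I+V+\Delta$ |
| D2 | $(a_0+l)I+V+\Delta$ | $a_0I+V$ |

For D1, let $H=G$ and $a=a_0+l$. For D2, let $H=M$ and $a=a_0$.

*The fast method.* Here $H=(aI+V)^{-1}$. Let $\Lambda=\mathrm{diag}(\tau,\dots,\tau^n)$ with $0<\tau<1$. Since $\Lambda S\Lambda^{-1}=\tau S$, we have

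$$\Lambda H\Lambda^{-1}=(a+\tfrac12)^{-1}I+O(\tau)\quad\text{as }\tau\to0,$$

uniformly in $n$. So there are $\tau$ and $\theta\in[3/4,1)$, independent of $n$, such that the matrices

$$I-H\qquad\text{and}\qquad I-\alpha(H-H^2),\quad\alpha\in[\gamma/2,\,2/(1-\nu)],$$

have norm at most $\theta$ after conjugation by $\Lambda$. A product of $k$ of them has Euclidean norm at most $\tau^{-n}\theta^k$.

For D2, assertion (i) now follows from Lemma 3.1(a). For D1, it follows from Lemma 3.1(b), because $\|\zeta^j\|\le3\cdot2^{-j}$ and

$$x^k=(I-H)^kx^0-b\sum_{j<k}(I-H)^{k-1-j}M\zeta^j.$$

*The slow method.* Here $Hf=\lambda f$ with $\lambda=1/(a+i\omega)$. Thus $|\lambda|^2\le6/(\eta n)$ and $\operatorname{Re}\lambda=a|\lambda|^2$.

Take $x^0=f/2$. For D2, take $y^0=y'^0=0$. For D1, take the positive and negative parts of $Kx^0$, so that $\zeta^k\equiv0$. In both cases $\|u^0\|\le1$. Each iteration multiplies $x^k$ by $1-\alpha_k(\lambda-\lambda^2)$ for D2 and by $1-\lambda$ for D1. These numbers have real part at least $1-O(1/n)$, which proves (ii). □

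## 4 The largest possible gap

We return to the general problem (1.1). Fix $0<\beta_L\le\beta_U$. A *run* is a sequence satisfying (1.2)–(1.4) with $\beta_k\in[\beta_L,\beta_U]$. The value of $t$ and the step rule may change at every iteration. A *method* assigns a run to each starting point.

Fix $u^*\in\Omega^*$ and $R_0>0$. For a method $\mathcal A$, let $N_{\mathcal A}(\epsilon)$ be the least $k$ such that $\operatorname{dist}(u^k,\Omega^*)\le\epsilon$ for all $u^0\in\Omega$ with $\|u^0-u^*\|\le R_0$.

**Theorem 4.1** *There is a constant $C$, depending only on $\nu$, $\gamma$ and $\beta_U/\beta_L$, such that for any two methods $\mathcal A,\mathcal B$ on the same monotone problem and any $0<\epsilon<R_0$,*

$$N_{\mathcal A}(\epsilon)\le C\sum_{j=0}^{J-1}N_{\mathcal B}(2^{j-1}\epsilon)\le CJ\,N_{\mathcal B}(\epsilon/2),\qquad J=\Big\lceil\log_2\frac{R_0}\epsilon\Big\rceil. \tag{4.1}$$

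### 4.1 Two runs from one starting point

By Lemma 1.1, the numbers $\lambda_k=\alpha_k\beta_k$ lie in a fixed interval $[\lambda_-,\lambda_+]$. The ratio $K=\lambda_+/\lambda_-$ depends only on $\nu$, $\gamma$ and $\beta_U/\beta_L$.

Put $s_k=\sum_{j<k}\lambda_j$, and let $U(s)$ be the piecewise linear curve with $U(s_k)=u^k$. Comparing such curves is a standard device in error estimates for monotone evolution equations [9].

**Lemma 4.1** *Let $\{u^k\}$ and $\{v^k\}$ be runs with $u^0=v^0$, and let $U,V$ be their curves. Then, at the nodes $s_k$ of $U$,*

$$\|U(s_k)-V(s_k)\|^2\le\frac{25K}c\sum_{j<k}\|u^j-\tilde u^j\|^2.$$

*Proof* On one step of the first run, put

$$p=\frac{u-u^+}\lambda,\qquad\phi=\frac{\|e\|}{\sqrt\lambda},\qquad\varepsilon=\frac{(1-c)\|e\|^2-\|u^+-\tilde u\|^2}{2\lambda}.$$

Taking $w=\tilde u$ in (1.5) shows that $\varepsilon\ge0$. Hence, throughout this step,

$$2\varepsilon\le\phi^2,\qquad\|U-\tilde u\|\le\phi\sqrt\lambda,\qquad\|p\|\le2\phi/\sqrt\lambda. \tag{4.2}$$

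Expanding (1.5) about $\tilde u$ and using monotonicity gives

$$\langle p-F(w),\tilde u-w\rangle\ge-\varepsilon,\quad\forall w\in\Omega.$$

Let primes denote the corresponding quantities of the second run at the same time $s$. Apply the last inequality to both runs with $w=\tilde u+\theta(\tilde v-\tilde u)$, where $0<\theta<1$. Divide by $\theta$ and $1-\theta$ respectively, add, and optimize over $\theta$. The result is the enlargement inequality of Burachik and Svaiter [2]:

$$\langle p-p',\tilde u-\tilde v\rangle\ge-(\sqrt\varepsilon+\sqrt{\varepsilon'})^2.$$

Since $\dot U=-p$ and $\dot V=-p'$, it follows that almost everywhere

$$\begin{aligned}\frac d{ds}\|U-V\|^2\le{}&\big[2\varepsilon-2\langle p,U-\tilde u\rangle\big]+\big[2\varepsilon'-2\langle p',V-\tilde v\rangle\big]\\&+4\sqrt{\varepsilon\varepsilon'}+2\langle p',U-\tilde u\rangle+2\langle p,V-\tilde v\rangle.\end{aligned}$$

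On each step of $U$, the first bracket equals $2\varepsilon+\frac d{ds}\|U-\tilde u\|^2$. It is nondecreasing there and has mean $-c\phi^2$. Its integral over any $[0,s]$ is therefore at most $-c\int_0^s\phi^2$, even if $s$ is not a node. Likewise, the integral of the second bracket is at most $-c\int_0^s\phi'^2$.

By (4.2), the remaining terms are at most

$$10\sqrt K\,\phi\phi'\le c\,\phi'^2+\frac{25K}c\,\phi^2.$$

Integrating over $[0,s_k]$ proves the lemma. □

### 4.2 Proof of Theorem 4.1 and its sharpness

Consider two runs with $u^0=v^0$, and write $D_k=\operatorname{dist}(u^k,\Omega^*)$. Put $\delta=c^2/(400K)$. We claim that

$$\operatorname{dist}(v^l,\Omega^*)\le D_0/2\ \text{ and }\ k\ge Kl\quad\Longrightarrow\quad D_k^2\le(1-\delta)D_0^2. \tag{4.3}$$

Indeed, $s_k\ge l\lambda_+$. The distance to $\Omega^*$ is convex and nonincreasing along a run, so $\operatorname{dist}(V(s_k),\Omega^*)\le D_0/2$. Summing (1.5) with $w=P_{\Omega^*}(u^0)$ gives $c\sum_{j<k}\|e^j\|^2\le D_0^2-D_k^2$. Lemma 4.1 then yields

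$$D_k\le\frac{D_0}2+\frac{5\sqrt K}c\sqrt{D_0^2-D_k^2}.$$

If $D_k\ge3D_0/4$, this implies (4.3). Otherwise (4.3) is immediate.

Now let $u^i$ be an iterate of $\mathcal A$ with $2^j\epsilon<D_i\le2^{j+1}\epsilon$. It lies in the ball of starting points. Started at $u^i$, the method $\mathcal B$ halves the distance within $l=N_{\mathcal B}(2^{j-1}\epsilon)\ge1$ iterations.

A tail of a run is again a run. By (4.3), the next $\lceil Kl\rceil\le2Kl$ iterations of $\mathcal A$ multiply the squared distance by at most $1-\delta$. After at most $\lceil(\ln4)/\delta\rceil$ such blocks, the distance is at most $2^j\epsilon$. Summing over $j=J-1,\dots,0$ proves (4.1). □

**Corollary 4.1** *The factor $J$ in the last bound of (4.1) cannot be replaced by a problem-independent factor $o(\ln(R_0/\epsilon))$. This holds for linear complementarity problems with $\beta_k\equiv1$, both for $(\mathcal A,\mathcal B)=(\mathrm{D1},\mathrm{D2})$ and for $(\mathcal A,\mathcal B)=(\mathrm{D2},\mathrm{D1})$.*

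*Proof* Take $R_0=1$ and $\epsilon=\exp(-n)$ in Theorem 3.1. The fast method has $N(\epsilon/2)=O(n)$, and the slow method has $N(\epsilon)\ge n(n-1)/C$. Their ratio is at least a constant multiple of $n=\ln(1/\epsilon)$. □

*Remark 4.1* If $N_{\mathcal B}(\epsilon)=O(\epsilon^{-a})$ for some $a>0$, the sum in (4.1) is bounded by a geometric series, and $N_{\mathcal A}(\epsilon)=O(\epsilon^{-a})$. Polynomial bounds therefore pass from one direction to another without the logarithm.

## 5 Concluding remarks

The monotonicity in $t$ of the one-step bound in [6] does not order the methods over many steps. Up to scale and a small error, every positive continuous rate profile occurs on a strongly monotone problem. The loss from a poor direction is nevertheless limited to a factor $O(\ln(1/\epsilon))$ in the sense of (4.1), and each geminate direction can lose this full factor on a linear complementarity problem.

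Our examples are strongly nonnormal, use a constant $\beta_k$ and assume exact arithmetic. They do not conflict with the advantage of $d_2$ observed on the random problems of [6]. We have not treated the directions that [6] designs specifically for linear problems, which use the transpose of the matrix. It also remains open whether the full logarithmic gap can occur between two positive values of $t$.

## References

1. Azizian, W., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: A tight and unified analysis of gradient-based methods for a whole spectrum of games. arXiv:1906.05945 (2019)
2. Burachik, R.S., Svaiter, B.F.: ε-enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117–132 (1999)
3. Cai, X.J., Gu, G.Y., He, B.S.: On the O(1/t) convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput. Optim. Appl. **57**, 339–363 (2014)
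4. Cai, Y., Oikonomou, A., Zheng, W.: Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228 (2022)
5. Greenbaum, A., Pták, V., Strakoš, Z.: Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl. **17**, 465–469 (1996)
6. He, B.S., Liao, L.-Z., Wang, X.: Proximal-like contraction methods for monotone variational inequalities in a unified framework II: general methods and numerical experiments. Comput. Optim. Appl. **51**, 681–708 (2012)
7. He, B.S., Yuan, X.M., Zhang, J.J.Z.: Comparison of two kinds of prediction-correction methods for monotone variational inequalities. Comput. Optim. Appl. **27**, 247–267 (2004)
8. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
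9. Nochetto, R.H., Savaré, G., Verdi, C.: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. Commun. Pure Appl. Math. **53**, 525–589 (2000)
10. Tran-Dinh, Q.: Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments. arXiv:2303.17192 (2023)
11. Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)
12. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
13. Upadhyaya, M., Latafat, P., Giselsson, P.: A Lyapunov analysis of Korpelevich's extragradient method with fast and flexible extensions. arXiv:2502.00119 (2025)
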